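# Reversibility, Language Invariance, and a Representation Theorem for Spohnian Belief Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunter showed that belief change on ranked preferential models cannot always be reversed, and asked for a representation theorem for Spohn's numerical system. We obtain such a theorem from reversibility itself. Belief states over finite sets of worlds may be objects of any kind. We assume that beliefs are consistent and deductively closed, that inputs produce the attitudes they specify, that settling an open question loses no belief, that total ignorance is a single state, and that change commutes with coarsening the language. If change is also reversible, then every state ranks the worlds, the AGM axioms and the first two Darwiche–Pearl axioms hold for contingent inputs, and there are infinitely many attitudes. If, moreover, a conjunction of beliefs is held like one of its conjuncts and attitudes cannot weaken forever, then the theory is exactly Spohn's conditionalization on the ordinals below some power of ω. Neither of these last two conditions can be dropped. Ranked models under natural revision satisfy every assumption except reversibility.

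## 1 INTRODUCTION

Spohn (1988) proposed that an agent assigns ordinal degrees of disbelief to worlds and revises them by addition and subtraction. One merit he claimed for the proposal is that a change of belief can be undone. Hunter (1991) proved that bare rankings of worlds lack this merit: no rule for revising them by qualitative inputs is reversible if it obeys two axioms for iterated change. He took this as evidence that belief needs numbers, and he closed by asking for axioms that hold of a revision function exactly when it is Spohn's.

The failure of one qualitative representation leaves open that another might succeed, and it does not explain why degrees should be added. Later foundations for Spohn's system start from stronger materials. Darwiche and Ginsberg (1992) and Weydert (1994) postulate operations on degrees. Ma and Liu (2009) begin with states that already carry strengths. Schwind, Konieczny, and Pino Pérez (2022) show that, under an assumption on the state space, Spohn's functions can encode the states of any Darwiche–Pearl operator, but the operator need not become Spohn's rule. The closest result is that of Hild and Spohn (2008), who recover real-valued ranks from iterated contractions. They assume the AGM theory of single changes, further laws of iteration, and richness and Archimedean conditions.

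This paper derives both the ranking and the arithmetic. We consider theories of belief change that apply uniformly to all finite languages and meet the elementary conditions of Section 2. Theorem 1 says that every reversible theory of this kind is ranked and obeys Hunter's two iteration axioms. Thus rational monotony and the iteration axioms, which were premises of his argument, become consequences of reversibility. Theorem 2 adds a conjunction condition and a foundation condition, both trivially true of unquantified belief, and characterizes Spohn's original system, including its non-commutative transfinite arithmetic.

Sections 2 and 3 give the axioms and two models. Section 4 obtains the ranking, and Section 5 the numbers.

## 2 BELIEF STATES AND BELIEF CHANGE

A *frame* is a finite non-empty set of worlds, and a proposition is a subset of a frame. A proposition is *contingent* if neither it nor its complement is empty.

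A *theory of belief change* assigns to each frame $W$ a set of *states*. Each state $s$ has a non-empty *content* $[s]\subseteq W$. It believes $A$ if $[s]\subseteq A$, disbelieves $A$ if $[s]\subseteq\neg A$, and otherwise suspends judgment on $A$. To exclude a trivial case, we require that some state believe a contingent proposition.

A state can be viewed in a coarser language. For each surjection $\pi:W\to V$, the theory sends each state $s$ on $W$ to a state $\pi s$ on $V$, in such a way that

$$\mathrm{id}\,s=s,\qquad (\rho\pi)s=\rho(\pi s),\qquad [\pi s]=\pi[s].$$

We speak of *merging* the worlds that $\pi$ identifies. A bijection merely renames worlds.

An *attitude* is a state on the frame $\{\text{yes},\text{no}\}$. The attitude $s(A)$ toward a contingent $A$ is what remains of $s$ when $A$ is merged into "yes" and $\neg A$ into "no". Each attitude is one of belief, disbelief, or suspension. No order or operation on attitudes is given, and a state need not be determined by its attitudes.

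Finally, for each contingent $A$ and each attitude $\alpha$, the theory specifies the state $s\langle A,\alpha\rangle$ that results from the *input* $\langle A,\alpha\rangle$. We often write $w$ for $\{w\}$. The axioms are these.

(I) *Ignorance.* Each frame $W$ has exactly one state $o_W$ with content $W$.

(S) *Success.* The attitude of $s\langle A,\alpha\rangle$ toward $A$ is $\alpha$.

(P) *Preservation.* If $s$ suspends judgment on $A$, and $\alpha$ is an attitude of belief or disbelief, then $[s\langle A,\alpha\rangle]\subseteq[s]$.

(L) *Language invariance.* $\pi(s\langle\pi^{-1}A,\alpha\rangle)=(\pi s)\langle A,\alpha\rangle$.

(R) *Reversibility.* For all $s$, $A$, and $\alpha$ there is a $\beta$ with $s\langle A,\alpha\rangle\langle A,\beta\rangle=s$.

Axiom (R) is Hunter's. Axiom (P) is a special case of the AGM preservation axiom (Gärdenfors, 1988). Axiom (L) says that a change may be computed in any language able to express the input. Its restriction to bijections corresponds to the language independence of Haldimann and Beierle (2022), and coarsening of states figures in Kern-Isberner and Brewka (2017). Symmetry has also been used to justify probabilistic updating (van Fraassen, 1989).

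By (I) there is just one attitude of suspension, which we call $0$. By (S), the $\beta$ in (R) must be the former attitude:

$$s\langle A,\alpha\rangle\langle A,s(A)\rangle=s. \tag{1}$$

Hence $\langle A,\alpha\rangle$ maps the states with any given attitude $\beta$ toward $A$ bijectively onto those with attitude $\alpha$. Its inverse is $\langle A,\beta\rangle$.

## 3 TWO MODELS OF BELIEF CHANGE

In the first model the states are *rankings*, that is, total preorders of the worlds. The content of a ranking is its set of minimal worlds, and a merged world is ranked like its best member. There are three attitudes. According to its attitude, an input on $A$ makes $\min A$, $\min\neg A$, or their union the first rank, and keeps the order of the other worlds. This is natural revision (Boutilier, 1996), extended to suspension of judgment. It satisfies (I), (S), (P), and (L), but not (R).

The second model is Spohn's. Let $\theta>1$ be an ordinal closed under addition, so that $\theta=\omega^\gamma$ for some $\gamma\ge1$. A state is a function $\kappa:W\to\theta$ that takes the value $0$, and its content is $\kappa^{-1}(0)$. Put $\kappa(A)=\min_{w\in A}\kappa(w)$, and give a merged set of worlds this value. An attitude is then a pair $(a,a')$ with minimum $0$. The input $\langle A,(a,a')\rangle$ produces

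$$\kappa'(w)=\begin{cases}a+(-\kappa(A)+\kappa(w))&\text{if }w\in A,\\ a'+(-\kappa(\neg A)+\kappa(w))&\text{if }w\notin A,\end{cases} \tag{2}$$

where $-b+c$ is the unique $\xi$ with $b+\xi=c$. We call this the *Spohn system on $\theta$*. For $\theta=\omega$ it is the familiar calculus of natural-number ranks.

The Spohn system satisfies all five axioms. The first three are immediate. Axiom (L) holds because increasing maps commute with minima. Axiom (R) holds because (2) leaves the differences in parentheses unchanged.

## 4 REVERSIBILITY AND RANKING

**Theorem 1.** *Suppose a theory satisfies (I), (S), (P), (L), and (R). Then its states $s$ can be assigned rankings $\preceq_s$ such that:*

*(a) $[s]$ is the set of $\preceq_s$-minimal worlds.*

*(b) The content of $s\langle A,\alpha\rangle$ is $\min_s A$, $\min_s\neg A$, or their union, according as $\alpha$ is an attitude of belief, disbelief, or suspension.*

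*(c) An input on $A$ preserves the ranking within $A$ and within $\neg A$.*

*(d) The worlds of $\pi s$ are ranked as their best preimages are ranked in $s$.*

*(e) Two worlds tie in $s$ if and only if transposing them leaves $s$ fixed.*

*Moreover, the theory has infinitely many attitudes.*

By (a) and (b), revision by contingent propositions satisfies the AGM axioms, and the associated non-monotonic inference is rational (Lehmann and Magidor, 1992). By (c), if $B$ entails $A$ or entails $\neg A$, then revising by $A$ and then by $B$ yields the same beliefs as revising by $B$ alone. These are Hunter's axioms (B9) and (B10), which are (C1) and (C2) of Darwiche and Pearl (1997).

The proof rests on the fact that a reversible change can neither create nor destroy a symmetry of its input. Call two worlds *twins* in $s$ if transposing them fixes $s$. If both lie on the same side of $A$, they are twins in $s$ exactly when they are twins in $s\langle A,\alpha\rangle$. One direction is (L), and the other follows from (L) and (1).

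**Lemma 1.** *(a) If $w\notin[s]$, then $[s\langle w,0\rangle]\supseteq[s]\cup\{w\}$. Hence $s$ arises from $o_W$ by inputs on single worlds outside $[s]$.*

*(b) The twins of a world in $[s]$ are exactly the other worlds in $[s]$.*

*(c) For each surjection $\pi:V\to W$ there is a state $\tilde s$ with $\pi\tilde s=s$ in which worlds with the same image are twins.*

*Proof.* (a) Let $t=s\langle w,0\rangle$. Then $w\in[t]$ by (S). Since $s=t\langle w,s(w)\rangle$, (P) gives $[s]\subseteq[t]$. Repeating the step leads to a state with content $W$, which is $o_W$. Now undo the steps by (1).

(b) A transposition of two worlds in $[s]$ fixes $o_W$, by (I), and fixes the propositions used in (a). By (L) it fixes $s$. Conversely, a transposition that fixes $s$ fixes $[s]$.

(c) Take inputs leading from $o_W$ to $s$, replace their propositions by their preimages, and apply them to $o_V$. Both claims follow from (I) and (L). ∎

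*Proof of Theorem 1.* Replace each world $w$ by two copies $w_0,w_1$, and write $\tilde B$ for the set of copies of members of $B$. A *double* of $s$ is a state on $\tilde W$ that coarsens to $s$ and in which the two copies of each world are twins. Doubles exist by Lemma 1(c), and the content of a double consists of all copies of worlds in $[s]$.

Fix a double $\tilde s$. For non-empty $B\subseteq W$, let $c(B)$ consist of those $w\in B$ such that merging $\tilde B\setminus\{w_0\}$ into one world makes that world a twin of $w_0$. If $B$ meets $[s]$, the merged world belongs to the content. Lemma 1(b) therefore gives

$$c(B)=[s]\cap B\quad\text{whenever } [s]\cap B\neq\emptyset. \tag{3}$$

Next, $\tilde s\langle\tilde A,\alpha\rangle$ is a double of $s\langle A,\alpha\rangle$. If $B\subseteq A$ or $B\subseteq\neg A$, it yields the same set $c(B)$, because the input commutes with the merging and preserves twins in both directions. Taking $A=B$ and $\alpha=0$, and applying (3) to the new state, we obtain

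$$c(B)=[s\langle B,0\rangle]\cap B \tag{4}$$

for contingent $B$, while $c(W)=[s]$. So $c(B)$ is non-empty and independent of the double, and we may call it $c_s(B)$. We have also shown that

$$c_{s\langle A,\alpha\rangle}(B)=c_s(B)\quad\text{if }B\subseteq A\text{ or }B\subseteq\neg A. \tag{5}$$

Suppose $B\subseteq A$ and $B$ meets $c_s(A)$. Let $t=s\langle A,0\rangle$, or $t=s$ if $A=W$. By (5), (3), and (4),

$$c_s(B)=c_t(B)=[t]\cap B=c_s(A)\cap B.$$

This is the choice condition of Arrow (1959). Put $E_0=c_s(W)$, $E_1=c_s(W\setminus E_0)$, and so on, and let $\preceq_s$ be the ranking with these layers. If $E_i$ is the first layer that meets $B$, the condition gives $c_s(B)=E_i\cap B=\min_sB$.

Part (a) is now clear, (b) follows from (S), (3), and (5), and (c) follows from (5). By (4) and (L), $c_{\pi s}(B)=\pi c_s(\pi^{-1}B)$, which is (d). Twins tie by (d). Conversely, suppose $w$ and $v$ tie. If they exhaust the frame, both lie in $[s]$. If not, both lie in the content of $s\langle\{w,v\},0\rangle$. In either case Lemma 1(b) and the preservation of twins show that they are twins in $s$. This proves (e).

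Finally, suppose the number $n\geq1$ of attitudes of disbelief is finite. Exchanging "yes" and "no" shows that there are also $n$ attitudes of belief. We count states on the frame $\{u,v,w\}$.

Each state that disbelieves $v$ is uniquely of the form $t\langle v,\alpha\rangle$, where $t(v)=0$ and $\alpha$ is an attitude of disbelief. Its content is $[t]\setminus\{v\}$. By (I), exactly $n$ states have content $\{u,w\}$, and the same holds for the other pairs. It follows that $n^2$ states have content $\{u\}$.

But these are just the states that believe $u$. Since $2n+1$ states suspend judgment on $u$, their number is also $n(2n+1)$. This is impossible. ∎

## 5 REVERSIBILITY AND NUMERICAL STRENGTH

We add two conditions that do not mention belief change.

(C) *Conjunction.* If $s$ believes contingent $A$ and $B$, then $s(A\cap B)$ is $s(A)$ or $s(B)$.

This is the conjunctiveness principle of Gärdenfors and Makinson (1988), stated without an ordering. Equivalently, the attitude toward a union of two disbelieved propositions is the attitude toward one of them.

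For attitudes of disbelief, say that $\alpha$ is *no firmer than* $\beta$ if some state has $s(A)=\alpha$ and $s(B)=\beta$ with $B\subseteq A$.

(F) *Foundation.* There is no infinite sequence of distinct attitudes of disbelief, each no firmer than its predecessor.

We do not assume that this relation is transitive, antisymmetric, or total. The first model of Section 3 satisfies (C) and (F), since it has only one attitude of disbelief.

**Theorem 2.** *A theory of belief change satisfies (I), (S), (P), (L), (R), (C), and (F) if and only if it is isomorphic to the Spohn system on $\omega^\gamma$ for some ordinal $\gamma\ge1$.*

An isomorphism is a family of bijections between states, one for each frame, that respects content, coarsening, and inputs. In a Spohn system, "no firmer than" is the order of the ordinals. So $\gamma$ is unique, and natural-number ranks are the case in which only finitely many attitudes are no firmer than any given one.

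The Spohn systems plainly satisfy (C) and (F). For the converse, we assume all seven axioms through Section 5.4.

### 5.1 CONFIGURATIONS

**Lemma 2.** *For each state $s$ and world $x$, there is exactly one state $s^+$ with one further world $x'$ such that $x'$ ties with $x$ and merging $x'$ into $x$ gives $s$.*

*Proof.* Existence is Lemma 1(c). If $x$ is the only world of $s$, uniqueness is (I).

Otherwise, take two candidates and apply the same inputs to both, using only propositions that do not separate $x$ from $x'$. By (L), the two states continue to agree after merging, so they have the same attitude toward each such proposition. First suspend judgment on $\{x,x'\}$. Both contents now contain $x$ and $x'$, and hence they coincide. Then suspend judgment repeatedly on a world outside the common content. By Lemma 1(a), both states reach total ignorance. By (1), one and the same sequence of inputs leads from there back to each candidate. ∎

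A *configuration* on a finite set $X$ is a state on $X\cup\{*\}$ whose content contains the extra world $*$. To *delete* a world of $X$ is to merge it into $*$. Deletion preserves the ranking of the remaining worlds. If deleting some worlds of $h$ gives $g$, then $g$ is a *restriction* of $h$, and $h$ is an *extension* of $g$.

For $v\in X$, let $\Phi_v g$ be the result of deleting $v$ from $g\langle v,0\rangle$.

**Lemma 3.** *(a) The map $\Phi_v$ is a bijection from the configurations on $X$ with a given attitude of disbelief or suspension toward $v$ onto all configurations on $X\setminus\{v\}$. It preserves the ranking of the remaining worlds and commutes with merging and renaming them.*

*(b) For each configuration $g$, the extensions of $g$ by a set $Y$ of new worlds correspond bijectively to the configurations on $Y$. These correspondences preserve the ranking of $Y\cup\{*\}$ and commute with deleting and renaming members of $Y$.*

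*Proof.* (a) By (1) and Theorem 1(b), the input $\langle v,0\rangle$ maps the configurations in question bijectively onto those in which $v$ ties with $*$. By Lemma 2, deletion maps these bijectively onto the configurations on $X\setminus\{v\}$. The remaining claims follow from Theorem 1(c) and (L).

(b) By (a), $\Phi_v$ maps the extensions of $g$ bijectively onto those of $\Phi_vg$. Remove the members of $X$ in this way, in a fixed order. ∎

**Lemma 4.** *Let $x$ be a world of a configuration $g$, possibly $*$.*

*(a) Exactly one extension of $g$ by a new world makes that world tie with $x$.*

*(b) If $x\preceq v$ and $v\ne x,*$, then merging $v$ into $x$ has the same result as deleting $v$.*

*Proof.* For $x=*$, (a) is Lemma 2 and (b) is a definition. So let $x\in X$. Split $x$ as in Lemma 2, and let $g^\flat$ result from deleting $x'$ in $g^+$. We show that $g^\flat=g$ by induction on the size of $X$.

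Let $X=\{x\}$. If $x\in[g]$, both configurations are total ignorance. Otherwise $g$ is, up to renaming, the attitude $g^+(\{x,x'\})$, and $g^\flat$ is $g^+(x)$. Since $x$ and $x'$ are twins, $g^+(x)=g^+(x')$. Hence $g^\flat=g$ by (C).

If $X$ contains another world $v$, then $\Phi_v(g^+)=(\Phi_vg)^+$ by Lemmas 2 and 3(a). Thus

$$\Phi_v(g^\flat)=(\Phi_vg)^\flat=\Phi_vg.$$

As $g^\flat(v)=g(v)$, injectivity gives $g^\flat=g$.

For (a), every configuration in which $x'$ ties with $x$ is $h^+$ for some $h$. It extends $g$ exactly when $h^\flat=g$, that is, when $h=g$.

For (b), let $h$ result from merging $v$ into $x$ in $g$. Merging $v$ into $x'$ in $g^+$ leaves $x'$ tied with $x$, so it gives $h^+$. Deleting $x'$ then gives $h$. These two steps amount to deleting both $v$ and $x'$ from $g^+$, which gives $g$ with $v$ deleted. ∎

### 5.2 ADDITION FROM REVERSAL

Addition comes from undoing a change on a larger proposition than the one that was changed. We suspend judgment on a world $x$, and then restore the old attitude to $x$ together with some other worlds.

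**Lemma 5.** *Let $g$ be a configuration on $X$, let $x\in X$, and let $Y$ be a set of new worlds. Then*

$$T_xh=h\langle x,0\rangle\langle\{x\}\cup Y,\;g(x)\rangle$$

*is a bijection from the extensions of $g$ by $Y$ onto those in which $x\preceq y$ for all $y\in Y$. It preserves the ranking of $Y$ and commutes with deleting members of $X\cup Y$ other than $x$.*

*Proof.* Put $g'=g\langle x,0\rangle$. By (L) and (1), the first input maps the extensions of $g$ bijectively onto those of $g'$.

For a configuration $k$ on $X$, let $M(k)$ be the set of states in which $x\preceq y$ for all $y\in Y$ and which give $k$ when $Y$ is merged into $x$. By Lemma 4(b), these are just the extensions of $k$ in which $x\preceq y$ for all $y\in Y$. Since $x\in[g']$, every extension of $g'$ by $Y$ belongs to $M(g')$. By (L), (1), and Theorem 1(c), the second input maps $M(g')$ bijectively onto $M(g)$.

Both inputs preserve the ranking of $Y$, and both commute with deleting members of $X\setminus\{x\}$. The first commutes with deleting a member of $Y$. The second commutes with merging that member into $x$, which on $M(g')$ and $M(g)$ is the same as deleting it. ∎

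A *place over $g$* is an extension of $g$ by one new world, whose name is immaterial. If $g'$ extends $g$, each place over $g'$ restricts to a place over $g$, of which it is a *lift*. A place over $g$ is *sharp* if it has exactly one lift to every extension of $g$. These notions adapt the model-theoretic ideas of a type and a definable element.

The places over the empty configuration are the attitudes of suspension and disbelief. Such an attitude is sharp when it fixes a world's relation to everything else in a configuration. Disbelief in a bare ranking is not sharp, since two disbelieved worlds can be ordered in three ways.

Within a configuration, we let a set $X$ of worlds stand for the restriction to $X$. Every world $v$ then has a place over $X$; for $v\in X\cup\{*\}$ we mean the place tied with $v$. Since tied worlds are twins, this convention respects restriction, and tied worlds have the same places. We need four facts.

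**Fact 1.** *The members of $X\cup\{*\}$ are sharp over $X$, and lifts of sharp places are sharp.* The first claim is Lemma 4(a). The second follows from the definition.

**Fact 2.** *Each sharp place over $X$ is comparable with every place over $X$, and the sharp places are well-ordered.*

A sharp place and any other place are jointly occupied in exactly one extension by two worlds, and the ranking there compares them. Distinct places cannot tie. Comparisons are preserved by lifting, and they are transitive because any finite number of sharp places can be occupied together with a given place.

For well-ordering, Lemma 3(b) lets us take $X$ empty. If $y\prec x$ and $y$ is disbelieved, then by Lemma 4(b) the attitude toward $\{x,y\}$ equals that toward $y$. So the attitude toward $y$ is no firmer than that toward $x$. Thus (F) forbids an infinite descending sequence of worlds toward which the attitudes are distinct. In particular, it forbids an infinite descending sequence of sharp places.

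The *height* of a place over $X$ is the order type of the sharp places that strictly precede it. Write $|v|_X$ for the height of the place of $v$.

**Fact 3.** *If $X\subseteq X'$, then $|v|_X\le|v|_{X'}$. If all members of $X'$ are sharp over $X$, then sharpness and height are the same over $X$ and over $X'$.*

The inequality follows by lifting sharp places. In the second case, the members of $X'\setminus X$ can be added in exactly one way to any extension of $X$. So deleting them identifies the extensions of $X'$ with those of $X$.

**Fact 4.** *For worlds $y\neq *$ and $z$, there is a sharp place $y+z$ over $\{y,z\}$ such that*

$$|y+z|_X=|y|_X+|z|_X$$

*whenever $y$ and $z$ are sharp over $X$. In that case $y+z$ is sharp over $X$ as well.*

By Fact 3 we may suppose that $X\cup\{*\}$ contains $y$ and $z$. Lemma 5, with one new world, gives a bijection $T_y$ from the places over $X$ onto those that do not precede $y$. It commutes with restriction, so it matches the lifts of a place $p$ with the lifts of $T_yp$. Hence $p$ is sharp exactly when $T_yp$ is. Lemma 5, with two new worlds, shows that $T_y$ preserves the order of sharp places. It is therefore an isomorphism from the sharp places onto their final segment beginning at $y$, and so takes height $\xi$ to height $|y|_X+\xi$. Define $y+z$ as the image of the place of $z$.

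We freely add worlds that occupy sharp places. Write $y\cdot k$ for a world at the $k$-fold sum of $y$. If $y$ is sharp over $X$, so is $y\cdot k$, and its height is $|y|_X\cdot k$.

### 5.3 EVERY PLACE IS SHARP

**Lemma 6.** *Every place over the empty configuration is sharp.*

*Proof.* Suppose not. We shall find ever finer units of measurement, and use them to contradict (F).

Let $\zeta$ be the least height of a non-sharp place. The place of $*$ precedes all others, so $\zeta\ge1$. By Lemma 3(b), the same $\zeta$ is obtained over every configuration. Call a place *small* if its height is less than $\zeta$. Small places are sharp, and there is exactly one of each height below $\zeta$.

If a place over $X$ precedes the lift of a small place over $\emptyset$, then its restriction to $\emptyset$ is small, and it is the unique lift of that restriction. Thus the lifts of the small places form an initial segment of type $\zeta$. Whether a world is small, and its height if it is, are therefore independent of $X$.

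Call $y$ a *unit over $X$* if $y$ is not sharp over $X$ and $|y|_{X\cup\{y\}}=\zeta$. Every configuration can be extended by a unit. To see this, add a world $x$ in a non-sharp place of height $\zeta$ over $X$. Over $X\cup\{x\}$, the world $x$ is sharp and not small, so there is a sharp $y\preceq x$ of height $\zeta$. By Fact 3,

$$\zeta\le|y|_{X\cup\{y\}}\le|y|_{X\cup\{x,y\}}=\zeta.$$

If $y$ were sharp over $X$, it could not tie with $x$. It would then precede $x$ and follow all the small places, making $|x|_X>\zeta$. So $y$ is a unit over $X$.

In particular, some configuration has a sharp place of height $\zeta$. By Lemma 3(b), every configuration $X$ has one, which we call $q_X$. If $y$ is a unit over $X$, then $|y|_{\{y\}}=\zeta$ by Fact 3. Also $y\prec q_X$, because $q_X$ is sharp over $X\cup\{y\}$, is not small, and does not tie with $y$.

*Step 1. If $y$ is a unit over $X$, then $y\cdot k\prec q_X$ for every finite $k\geq1$.*

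The claim is that $q_X$ has height at least $\zeta\cdot\omega$ over $X\cup\{y\}$. By Lemma 3(b) we may take $X$ empty. If the claim fails, then

$$\zeta<|q_\emptyset|_{\{y\}}=\zeta\cdot m+\rho$$

for some finite $m\ge1$ and some $\rho<\zeta$. Put $G(\xi)=\xi\cdot m+\rho$. Since $m>1$ or $\rho>0$, we have $G(\xi)>\xi$ for all $\xi\geq1$. Let $r$ denote the small place of height $\rho$.

We construct worlds $y_0,y_1,\dots$, writing $X_i=\{y_0,\dots,y_i\}$. Put $y_0$ at $q_\emptyset$. Put $y_{i+1}$ at the place over $X_i$ that corresponds, under Lemma 3(b), to the place of $y$ over $\emptyset$. Then $y_{i+1}$ is a unit over $X_i$, and each $y_i$ occupies $q_{X_i}$. Consequently

$$y_{i+1}\prec y_i,\qquad |y_i|_{X_{i+1}}=\zeta\cdot m+\rho.$$

The worlds $y_i$ and $y_{i+1}\cdot m+r$ are sharp over $X_{i+1}$ and have the same height there, so they tie. By Fact 4 and downward induction on $j$, each $y_j$ with $j\le i$ is sharp over $\{y_i\}$ and has height $G^{i-j}(\zeta)$ there. In particular,

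$$|q_\emptyset|_{\{y_i\}}=G^i(\zeta).$$

The left side depends only on the attitude toward $y_i$, and the right side increases strictly with $i$. So the descending sequence $y_0,y_1,\dots$ carries distinct attitudes, contrary to (F).

*Step 2. If $y$ is a unit over some $X$ and $x=y\cdot k$, then $|x|_{\{x\}}=\zeta\cdot k$.*

Since $x$ is sharp over $\{y\}$, we have $|y|_{\{x,y\}}=|y|_{\{y\}}=\zeta$. If $y$ were not sharp over $\{x\}$, it would be a unit over $\{x\}$, and Step 1 would give $x\prec q_{\{x\}}$. That is impossible, because $x$ is sharp over $\{x\}$ and is not small. Hence $y$ is sharp over $\{x\}$, and Facts 3 and 4 give

$$|x|_{\{x\}}=|x|_{\{x,y\}}=\zeta\cdot k.$$

*Step 3.* Construct $x_1,x_2,\dots$ as follows. Given $Z=\{x_1,\dots,x_{k-1}\}$, add a unit $y$ over $Z$, add $x_k=y\cdot k$, and delete $y$. For $k>1$, Step 1 gives $x_k\prec q_Z\preceq x_{k-1}$. By Step 2, the attitude toward $x_k$ determines the ordinal $\zeta\cdot k$, so these attitudes are distinct. This contradicts (F). ∎

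### 5.4 THE REPRESENTATION

*Proof of Theorem 2.* By Lemma 6 and Fact 2, the attitudes of suspension and disbelief are well-ordered. Identify them with the ordinals below some $\theta>1$, suspension being $0$. Since all are sharp, adding one world at a time shows that each function $X\to\theta$ gives the attitudes of exactly one configuration on $X$. That configuration ranks its worlds by their values.

For a state $s$, put $\kappa_s(w)=0$ if $w\in[s]$, and $\kappa_s(w)=s(w)$ otherwise. Any world of the content can serve as $*$. Hence $s\mapsto\kappa_s$ is a bijection onto the functions $W\to\theta$ that take the value $0$, and it preserves content.

Up to renaming, a coarsening merges each of its cells into a best member of that cell, and we may choose $*$ for the cell containing it. By Lemma 4(b), this just deletes the other members. So each cell receives its minimum value. In particular, $s(A)$ is the pair $(\kappa_s(A),\kappa_s(\neg A))$.

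It remains to identify the inputs. Fix attitudes $\beta=(b,b')$ and $\alpha=(a,a')$. Let $s(A)=\beta$, $t=s\langle A,\alpha\rangle$, and $w\in A$. If $\kappa_s(w)=b$, then $\kappa_t(w)=a$ by (S) and Theorem 1(c). Otherwise, coarsen to the cells $\{w\}$, $A\setminus\{w\}$, and $\neg A$, whose values are $\kappa_s(w)$, $b$, and $b'$. By (L), these values and $\alpha$ determine $\kappa_t(w)$. Thus

$$\kappa_t(w)=\varphi(\kappa_s(w))$$

for a map $\varphi:[b,\theta)\to[a,\theta)$ that depends only on $\alpha$ and $\beta$.

Any two arguments of $\varphi$ occur together in some such state, so $\varphi$ is strictly increasing by Theorem 1(c). By (1), the map belonging to the reverse change is its inverse. An isomorphism of well-orders preserves positions, so $\varphi(b+\xi)=a+\xi$. Taking $b=0$ shows that $\theta$ is closed under addition. The same argument applies to $\neg A$, and we have obtained (2). ∎

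### 5.5 DROPPING THE TWO CONDITIONS

One might hope that the five axioms of Theorem 1 already single out Spohn's system. In fact neither (F) nor (C) follows from the other six axioms.

For (F), take non-negative real values, with coarsening by minima, and put $\varphi_a(x)=a+(1+a^2)x$. When an input changes the value of $A$, or of $\neg A$, from $b$ to $a$, apply $\varphi_a\varphi_b^{-1}$ to the worlds on that side. The checks of Section 3 go through, and (C) holds, but (F) fails. No rescaling makes this rule additive. Associativity would require $\varphi_1\varphi_1=\varphi_{\varphi_1(1)}$, whereas these maps are $3+4x$ and $3+10x$.

For (C), let a state be a pair $(\kappa,m)$. Here $\kappa$ is a Spohn state on $\omega$, which fixes the content, and $m\in\{1,2,4,\dots\}$, with $m=1$ if all values of $\kappa$ are even. Coarsening takes minima of $\kappa$. It replaces $m$ by the greatest common divisor of $m$ and all differences of values within merged cells. An input that changes the attitude toward $A$ from $(b,b';n)$ to $(a,a';n')$ multiplies $m$ by $n'/n$ and gives each $w\in A$ the value

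$$a+(n'/n)(\kappa(w)-b).$$

It treats $\neg A$ likewise, using $a'$ and $b'$.

These numbers are integers, because $n$ divides $m$ and the differences on each side. The result is a state: if its values and its second component were all even, then $a$, $a'$, and $n'$ would all be even. Greatest common divisors commute with scaling, which gives (S) and (L). Axioms (I), (P), and (R) are immediate.

To check (F), note that along a sequence of weakening attitudes the $\kappa$-value is eventually a constant $j$. Suppose $B\subsetneq A$ both have value $j$, and both attitudes have second component greater than $1$. Then the values on $A\setminus B$ are both even and congruent to $j$ modulo $2$. So $j$ is even, which forces both second components to be $1$. Hence one of any two distinct consecutive terms with value $j$ has second component $1$, and an infinite sequence of distinct terms is impossible.

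Yet (C) fails for the values $(0,1,1)$ with $m=2$. The attitude toward the last two worlds together has second component $2$, while the attitude toward either alone has second component $1$.

## 6 DISCUSSION

Within the class of theories studied here, Hunter's conclusion holds in a strong form. Bare rankings under natural revision satisfy six of the seven axioms. Requiring reversibility as well forces an infinite scale, makes a state nothing more than an assignment of degrees on that scale, and leaves a single rule for changing them.

Theorem 1 also bears on non-monotonic inference. Rational monotony and the second Darwiche–Pearl axiom have both been disputed. Anyone who rejects either, and accepts (I), (S), (P), and (L), must allow that some changes of belief cannot be undone by a further input on the same proposition.

The assumptions mark the limits of these results. Axiom (I) excludes an agent who retains a record of past inputs even after giving up every contingent belief. Axiom (L) excludes rules that depend on the syntax of a particular language. The proofs use finite frames of every size, and so do not classify rules confined to one fixed frame. We have not determined whether (P) is independent of the other axioms. Nor have we classified the reversible theories that violate (C) or (F), which by Section 5.5 include theories other than Spohn's.
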